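# Planning in KL-Regularized Markov Games With a Generative Model: Polynomial Horizon Dependency and the Order of Its Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns planning with a simulator in two-player zero-sum Markov games with arbitrarily large state spaces. The payoff lies in $[0,1]$, and each player pays $1/\beta$ times its KL divergence from a reference policy. To our knowledge, all earlier guarantees that do not depend on the number of states grow exponentially with the horizon $H$, even for a single agent in a stochastic environment. We give an algorithm that estimates the value to accuracy $\varepsilon$, and plays $\varepsilon$-optimally, using

$$(\beta AH)^{O(\beta+\log\log(1/\varepsilon))}\,\mathrm{poly}(1/\varepsilon)$$

samples, where $A$ is the number of actions. For large $H$, we prove that value estimation requires $H^{\Omega(\beta+\log\log(1/\varepsilon))}$ samples, so both terms of the exponent are necessary. For single-agent MDPs, the optimal exponent instead has order $\beta/\log(2\beta)+\log\log(1/\varepsilon)$. The analysis for games builds on an idea of Li, Chi, Wei and Chen (2022): the error of an exponential-weights step is a variance, and these variances telescope over the horizon.

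**Keywords:** Markov games, KL regularization, sparse sampling, sample complexity, exponential weights, total variance

## 1 Introduction

An agent often starts from a reference policy and is penalized for departing from it. KL penalties of this kind are used in search for human-like game play (Jacob et al., 2022) and in multi-turn training of language models (Shani et al., 2024). In such applications the state is the entire history, so tabular methods are out of reach. The horizon is long, whereas the outcome is a single bounded score. The agent can, however, simulate continuations from the states it encounters, and one would like to know how many simulations it needs.

**Example: inadequacy of existing planners.** Let $H$ be the horizon, $A$ the number of actions, and $1/\beta$ the weight of the penalty. Two families of methods avoid any dependency on the number of states.

- *Reweighted rollouts.* With one agent and deterministic transitions, the value is $\beta^{-1}\log\mathbb E[e^{\beta r}]$, where $r$ is the payoff under the reference policy (cf. Todorov, 2006). Hence $O(He^\beta/\varepsilon^2)$ samples suffice. The formula fails once chance or an opponent moves between the agent's decisions.

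- *Sparse sampling.* Recursive estimation of the Bellman equation handles chance and opponents with $(AH/\varepsilon)^{O(H)}$ samples (Kearns et al., 2000, 2002). Grill et al. (2019) used entropy regularization to obtain the rate $\widetilde O(\varepsilon^{-4})$ in discounted MDPs and turn-based games. Multilevel methods also improve the dependency on $\varepsilon$ (Beck et al., 2023; Syed and Wang, 2023). These bounds remain at least exponential in the horizon.

**Key issues and our main contributions.** Without regularization, exponential dependency on $H$ is unavoidable (Kearns et al., 2002). The usual hard instance hides a reward at one leaf of a binary tree. Reaching that leaf incurs a KL divergence of order $H$, so the instance says nothing when $\beta\ll H$. This leaves the following open.

> **Question:** *for fixed $\beta$ and $\varepsilon$, can one plan against chance and an opponent with polynomially many samples in $H$? If so, what is the degree of the polynomial?*

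We answer the first question affirmatively and determine the degree up to universal constants.

| Model | Previous upper bound | Optimal horizon dependency |
|---|---|---|
| MDPs | exponential in $H$ | $H^{\Theta(\beta/\log(2\beta)+\log\log(1/\varepsilon))}$ |
| Zero-sum Markov games | exponential in $H$ | $H^{\Theta(\beta+\log\log(1/\varepsilon))}$ |

Our starting point is the work of Li et al. (2022) on tabular Markov games. They bounded the regret of Follow-the-Regularized-Leader (FTRL) by variances under the learner's own policy. They then summed these variances over the horizon by a total-variance argument of the kind used by Azar et al. (2013). This saved polynomial factors of $H$.

Here the same two ingredients show that Newton's method for the regularized Bellman equation has a region of quadratic convergence whose size does not depend on $H$. A planner can therefore recurse over a few Newton iterations instead of over $H$ time steps. Since the cost is exponential in the recursion depth, the saving becomes exponential.

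**Other related works.** Newton's method for stochastic games is due to Pollatschek and Avi-Itzhak (1969). Cen et al. (2022) proved local quadratic convergence of soft policy iteration. Our device of introducing the payoff in small increments follows Tevzadze's (2008) existence proof for quadratic backward stochastic differential equations.

Nested simulation with depth independent of the horizon appears in the coin-flipping attacks of Berman et al. (2018) and the optimal stopping algorithm of Goldberg and Chen (2018). These are the closest algorithmic precedents we know, though neither computes regularized values. Our MDP update is a regularized form of information relaxation (Rogers, 2007; Brown et al., 2010), whose iteration was studied by Chen et al. (2024).

**Paper organization and notation.** Section 2 sets up the model, and Section 3 states the algorithm and the results. Section 4 develops the variance bounds used in Section 5 to analyze games. The appendices contain the auxiliary proofs, the MDP analysis and the lower bound.

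Logarithms are natural, $\|\cdot\|_\infty$ is the entrywise maximum norm, and $\mathsf{clip}_u$ is the projection onto $[-u,u]$. The letter $C$ denotes universal constants. We repeatedly use the Donsker–Varadhan inequality

$$\mathbb E_{p'}[Z]-\mathsf{KL}(p'\|p)\le\log\mathbb E_p[e^Z].\tag{1}$$

## 2 Background and models

**Regularized Markov games.** The states form finite layers $\mathcal S_1,\dots,\mathcal S_{H+1}$ of arbitrary size, with a given initial state $s_1$. Each player has at most $A$ actions, where $A\ge2$. At $s_h\in\mathcal S_h$ the players simultaneously choose $a_h,b_h$, and then $s_{h+1}\sim P(\cdot\mid s_h,a_h,b_h)$. The payoff is $r(s_{H+1})\in[0,1]$. Intermediate rewards whose total lies in $[0,1]$ are covered by recording their sum in the state.

The players have reference policies $\mu^\circ,\nu^\circ$ with full support. If they use the action distributions $\mu_h,\nu_h$ at step $h$, the first player maximizes and the second minimizes

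$$J=\mathbb E\Big[r(s_{H+1})-\frac1\beta\sum_{h=1}^H\mathsf{KL}\big(\mu_h\|\mu^\circ(s_h)\big)+\frac1\beta\sum_{h=1}^H\mathsf{KL}\big(\nu_h\|\nu^\circ(s_h)\big)\Big].$$

An MDP is the case in which the second player has one action. Throughout, $\beta\ge1$ and $0<\varepsilon\le1/8$.

**Stage games.** For a state $s$ and a matrix $Q$, let

$$L_Q(\mu,\nu)=\mu^\top Q\nu-\mathsf{KL}(\mu\|\mu^\circ(s))+\mathsf{KL}(\nu\|\nu^\circ(s)).$$

This function has a unique saddle point $(\mu,\nu)$. Its value $\mathsf{val}_s(Q)$ is monotone and $1$-Lipschitz in $Q$. Each component of the saddle point is an exponential-weights response to the other, which gives, for all $\mu',\nu'$,

$$L_Q(\mu',\nu)=\mathsf{val}_s(Q)-\mathsf{KL}(\mu'\|\mu),\qquad L_Q(\mu,\nu')=\mathsf{val}_s(Q)+\mathsf{KL}(\nu'\|\nu).\tag{2}$$

**Value functions.** For a function $W$ on states, put

$$PW(s,a,b)=\sum_{s'}P(s'\mid s,a,b)W(s'),\qquad \mathcal TW(s)=\mathsf{val}_s\big(PW(s,\cdot,\cdot)\big).$$

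By backward induction the game has a value $V^\star$. The rescaled value $W^\star=\beta V^\star$ satisfies $W^\star=\mathcal TW^\star$ at nonterminal states and equals $\beta r$ at terminal states.

Let $(\mu_W,\nu_W)$ be the saddle-point policies defining $\mathcal TW$. Let $P_W$ be the transition kernel they induce, and $\mathbb E_s^W$ the expectation under this kernel starting from $s$. A sum $\sum_t$ runs over the nonterminal states of a trajectory, including the first. Define the residual and its accumulated size by

$$e_W=\mathcal TW-W,\qquad \rho(W)=\max_s\mathbb E_s^W\Big[\sum_t|e_W(s_t)|\Big].$$

**Generative model.** At $s_1$ or any previously returned state $s$, one call yields the reference probabilities, an independent sample from $P(\cdot\mid s,a,b)$ for chosen $(a,b)$, or the payoff if $s$ is terminal. We count calls.

## 3 Sample-efficient planning with a generative model

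### 3.1 Algorithm description

The algorithm implicitly constructs functions $W^0,\dots,W^K$ and evaluates them only where needed. It approximates the update

$$W^k(s)=W^{k-1}(s)+\mathbb E_s^{W^{k-1}}\Big[\sum_te_{W^{k-1}}(s_t)+\theta_kr(s_{H+1})\Big].$$

This is a Newton step that also raises the terminal payoff by $\theta_kr$.

> **Algorithm 1:** $\mathsf{Eval}(k,s)$. Results are stored and reused on repeated calls.
>
> 1. If $k=0$, return $0$. If $s$ is terminal, return $(\theta_1+\dots+\theta_k)r(s)$.
> 2. Run $\mathsf{Rollout}(\mathsf{Eval}(k-1,\cdot),s,n_k)$ a total of $M_k$ times with fresh samples, obtaining pairs $(E_i,r_i)$.
> 3. Set $\widehat D=M_k^{-1}\sum_i\mathsf{clip}_H(E_i+\theta_kr_i)$.
> 4. Return $\mathsf{clip}_{5\beta}\big(\mathsf{Eval}(k-1,s)+\widehat D\big)$.

> **Algorithm 2:** $\mathsf{Rollout}(W,s,n)$. Starting from $s$, do the following at each nonterminal state $s_t$.
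>
> 1. For each $(a,b)$, let $\widehat Q(a,b)$ be the average of $W$ over $n$ fresh successors of $(s_t,a,b)$.
> 2. Record $\widehat e_t=\mathsf{val}_{s_t}(\widehat Q)-W(s_t)$.
> 3. Draw $(a_t,b_t)$ from the saddle point of $L_{\widehat Q}$, and draw a fresh successor $s_{t+1}$.
>
> Return $\big(\sum_t\widehat e_t,\ r(s_{H+1})\big)$.

The value estimate is $\mathsf{Eval}(K,s_1)/\beta$. To act at a state, a player forms $\widehat Q$ from $\mathsf{Eval}(K,\cdot)$ as in Algorithm 2 and samples from its own component of the saddle point.

**Choices of increments.** Let $K_1=\lceil32\beta\rceil$, let $K_2$ be the least integer $j\geq 1$ with $4^{-2^j}\le\varepsilon$, and set $K=K_1+K_2$. We take

$$(\theta_k,d_k)=\begin{cases}(\beta/K_1,\ 1/16),&k\le K_1,\\ (0,\ 4^{-2^{k-K_1-1}}/8),&k>K_1.\end{cases}$$

**Choices of sample sizes.** With a confidence parameter $\ell\ge1$ fixed in Section 5, we take

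$$\zeta_k=\frac{d_k^2}{H},\qquad\omega_k=\frac{\zeta_k}{18H^2},\qquad n_k=\Big\lceil\Big(\frac{5\beta A}{\omega_k}\Big)^2\Big\rceil,\qquad M_k=\Big\lceil\frac{8H^2\ell}{\zeta_k^2}\Big\rceil.$$

### 3.2 Main results

Define

$$\kappa_{\mathsf G}=\beta+\log\log\frac1\varepsilon,\qquad\kappa_{\mathsf M}=\frac{\beta}{\log(2\beta)}+\log\log\frac1\varepsilon.$$

Below, $c_1,c_2,c_3>0$ are universal constants and $\delta\in(0,1)$.

**Theorem 1 (zero-sum Markov games).**

(i) *Algorithm 1 estimates $V^\star(s_1)$ to within $\varepsilon$ with probability at least $1-\delta$, using at most $(\beta AH)^{c_1\kappa_{\mathsf G}}\varepsilon^{-c_1}\delta^{-1}$ calls.*

(ii) *With at most $(\beta AH)^{c_1\kappa_{\mathsf G}}\varepsilon^{-c_1}$ calls over an entire play, the first player can guarantee $J\ge V^\star(s_1)-\varepsilon$ against every history-dependent opponent. Here $J$ also averages over the planner's private randomness. The symmetric statement holds for the second player.*

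**Theorem 2 (MDPs).** *In an MDP, $V^\star(s_1)$ can be estimated to within $\varepsilon$ with probability at least $1-\delta$, using at most $(e^\beta AH/\varepsilon)^{c_1\kappa_{\mathsf M}}\delta^{-1}$ calls.*

**Theorem 3 (minimax lower bound).** *Let $\kappa=\kappa_{\mathsf G}$ for games and $\kappa=\kappa_{\mathsf M}$ for MDPs. Suppose $\kappa\ge c_3$ and $H\ge(c_3\kappa_{\mathsf G})^{16}$. An algorithm that estimates $V^\star(s_1)$ to within $\varepsilon$ with probability at least $2/3$ on all instances with $A=2$ needs at least $H^{c_2\kappa}$ calls in the worst case. This holds even if it knows the transitions and reference policies and may query any terminal state.*

**Sample complexity.** For fixed $\beta$ and $\varepsilon$, the cost is polynomial in $H$ and $A$ and independent of the state space. No function approximation is assumed. Taking medians replaces $\delta^{-1}$ by $O(\log(2/\delta))$.

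**Optimality of the exponent.** The three theorems give the table in Section 1. In particular, no bound of the form $f(\beta,\varepsilon,A)H^C$ is possible for stochastic MDPs, although deterministic MDPs admit one with $C=1$. An opponent raises the coefficient of $\beta$ in the exponent by a further factor of order $\log\beta$.

**Competing with policies near the reference.** In an MDP, apply Theorem 1(ii) with $\beta=\max\{1,b/\varepsilon\}$. The planner's expected *unregularized* payoff is then at least that of any policy with total expected KL divergence at most $b$, minus $2\varepsilon$.

## 4 Newton steps via variance-type quantities

This section contains the deterministic part of the analysis.

### 4.1 Perturbation of a stage game

Inequality (1), together with $e^x\le1+x+x^2$ for $x\le1$, gives

$$\langle p'-p,f\rangle\le\frac{\mathsf{KL}(p'\|p)}\eta+\eta\,\mathsf{Var}_p(f)\qquad\text{if }\eta\|f\|_\infty\le\frac12.\tag{3}$$

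This is the one-round form of the variance-type FTRL bound in Li et al. (2022, Theorem 3). Applying it to both players yields a bound that does not involve the size of $Q$.

**Lemma 1.** *Let $\|g\|_\infty\le1/4$, and let $(\mu,\nu)$ and $(\mu',\nu')$ be the saddle points of $L_Q$ and $L_{Q+g}$. Then*

$$\big|\mathsf{val}_s(Q+g)-\mathsf{val}_s(Q)-\mu^\top g\nu\big|\le\mathsf{Var}_{\mu\times\nu}(g),\tag{4}$$

$$\mathsf{KL}(\mu'\times\nu'\|\mu\times\nu)\le4\,\mathsf{Var}_{\mu\times\nu}(g).\tag{5}$$

To sum over time we use two standard facts: a total-variance bound and Khas'minskii's (1959) lemma. Both lemmas of this subsection are proved in Appendix A.

**Lemma 2.** *Consider any Markov kernel $R$ on the layers, a function $c$ on nonterminal states, and a function $f$ on terminal states.*

(a) *Suppose $\mathbb E_s[\sum_t|c(s_t)|+|f(s_{H+1})|]\le d$ for every $s$, including terminal ones. Then $D(s)=\mathbb E_s[\sum_tc(s_t)+f(s_{H+1})]$ satisfies $\mathbb E_s[\sum_t\mathsf{Var}_{R(\cdot|s_t)}(D)]\le2d^2$.*

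(b) *If $c\ge0$ and $\mathbb E_s[\sum_tc(s_t)]\le u<1$ for every $s$, then $\mathbb E_s[\exp\sum_tc(s_t)]\le1/(1-u)$.*

### 4.2 Horizon-free quadratic convergence

**Theorem 4.** *Suppose $\theta\ge0$ and $\rho(W)+\theta\le d$, where $0<d\le1/8$. Let*

$$D(s)=\mathbb E_s^W\Big[\sum_te_W(s_t)+\theta r(s_{H+1})\Big].$$

*If $\|W'-W-D\|_\infty\le d^2/H$, then $\rho(W')\le8d^2$.*

*Proof.* Write $\zeta=d^2/H$ and $v(s)=\mathsf{Var}_{P_W(\cdot|s)}(D)$. We have $\|D\|_\infty\le d$ and $\|W'-W\|_\infty\le1/4$. For any function $G$, the variance of $PG(s,\cdot,\cdot)$ under $\mu_W\times\nu_W$ is at most $\mathsf{Var}_{P_W(\cdot|s)}(G)$.

Since $D=e_W+P_WD$, we have $e_{W+D}=\mathcal T(W+D)-\mathcal TW-P_WD$. Thus (4) and the Lipschitz property of $\mathcal T$ give

$$|e_{W'}|\le v+2\zeta.\tag{6}$$

Similarly, (5) and data processing give

$$\mathsf{KL}\big(P_{W'}(\cdot|s)\|P_W(\cdot|s)\big)\le8v(s)+8\zeta^2.\tag{7}$$

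By Lemma 2(a), $\mathbb E_s^W[\sum_tv(s_t)]\le2d^2$ for all $s$. We need the corresponding quantity under the new kernel, $X=\mathbb E_s^{W'}[\sum_tv(s_t)]$. Apply (1) to the two trajectory laws with $Z=\sum_tv(s_t)/(4d^2)$. The chain rule, (7), and Lemma 2(b) with $u=1/2$ yield

$$\frac{X}{4d^2}\le8X+8H\zeta^2+\log2.$$

Because $32d^2\le1/2$ and $8H\zeta^2+\log2\le3/4$, it follows that $X\le6d^2$. By (6), $\rho(W')\le6d^2+2H\zeta=8d^2$. ∎

## 5 Proof of Theorem 1

### 5.1 Preliminaries and notation

The next lemma, also proved in Appendix A, controls the error within a rollout.

**Lemma 3.** *Fix $W$ with $\|W\|_\infty\le5\beta$, and let $n\ge(5\beta A/\omega)^2$. Each matrix in Algorithm 2 satisfies $\mathbb E\|\widehat Q-PW(s_t,\cdot,\cdot)\|_\infty\le\omega$, and hence $\mathbb E\sum_t|\widehat e_t-e_W(s_t)|\le H\omega$. Moreover, the rollout can be coupled with a $P_W$-trajectory so that they differ with probability at most $4H\omega$.*

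A union bound over all states would be too expensive, so we analyze a corrected execution. Assign an independent random tape to each pair $(k,s)$. It supplies the randomness used directly by $\mathsf{Eval}(k,s)$, including the simulator's responses.

Define corrected functions $W^k$ on all states, starting with $W^0=0$ and using the algorithm's terminal values. At a nonterminal $s$, compute $\widehat D$ from $W^{k-1}$ and tape $(k,s)$. Let $D$ be as in Theorem 4 for $(W^{k-1},\theta_k)$. Say that $(k,s)$ *fails* if $|\widehat D-D(s)|>\zeta_k$, and in that case replace $\widehat D$ by $D(s)$. Then set $W^k(s)=W^{k-1}(s)+\widehat D$.

### 5.2 Main steps

**Step 1: bounding the residual.** We have $\rho(W^0)=0$. For $k\le K_1$, we have $\theta_k\le1/32$, so Theorem 4 inductively gives $\rho(W^k)\le8/16^2=1/32=d_{K_1+1}$. For $k>K_1$, it gives $\rho(W^k)\le8d_k^2=d_{k+1}$. Therefore, for every realization of the tapes,

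$$\rho(W^K)\le\varepsilon/8,\qquad W^K=\beta r\ \text{ on }\mathcal S_{H+1}.$$

Also $\|W^k\|_\infty\le\sum_j2d_j\le5\beta$. The outer clipping is thus inactive, and the actual and corrected executions agree until an evaluated pair fails.

**Step 2: converting the residual into a value bound.** Write $W=W^K$ and $\rho=\rho(W)$. For any strategies, telescoping gives

$$\beta J=W(s_1)+\mathbb E\sum_t\big[L_{PW(s_t,\cdot,\cdot)}(\mu_t,\nu_t)-W(s_t)\big].\tag{8}$$

If the second player uses $\nu_W$, then by (2) each summand equals $e_W(s_t)-\mathsf{KL}(\mu_t\|\mu_W(s_t))$. The expected sum of these divergences is the divergence of the state-action trajectory from its law under $(\mu_W,\nu_W)$. Hence (1) and Lemma 2(b) give

$$\beta J\le W(s_1)+\log\mathbb E_{s_1}^W\exp\sum_t|e_W(s_t)|\le W(s_1)+2\rho.$$

Exchanging the players, we conclude that $|W(s_1)-W^\star(s_1)|\le2\rho\le\varepsilon/4$.

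**Step 3: bounding the failure probability and the cost.** Condition on all tapes other than $(k,s)$. This fixes $W^{k-1}$. The random variable whose mean defines $D(s)$ lies in $[-H,H]$. By Lemma 3, the bias of $\widehat D$ is at most

$$H\omega_k+2H\cdot4H\omega_k\le\zeta_k/2.$$

Hoeffding's inequality then bounds the conditional failure probability by $2e^{-\ell}$.

Whether the corrected execution ever evaluates $(k,s)$ does not depend on tape $(k,s)$. Consequently, if it makes at most $N$ evaluations, the probability that an evaluated pair fails is at most $2Ne^{-\ell}$.

An evaluation at level $k$ directly makes at most

$$CM_kHA^2n_k\le C'\beta^2A^4H^{11}\ell\,d_k^{-8}$$

simulator calls and evaluations at level $k-1$, where $C'$ is universal. Minimality of $K_2$ gives $4^{2^{K_2}}\le\varepsilon^{-2}$, so $\prod_kd_k^{-8}\le C^K\varepsilon^{-16}$. Using $\ell^K\le(2K)^Ke^{\ell/2}$, the total number of calls and evaluations is at most

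$$N=Fe^{\ell/2},\qquad F=(CK\beta^2A^4H^{11})^K\varepsilon^{-16}.$$

Choose $\ell=2\log(2F/\delta)$. Then $2Ne^{-\ell}=\delta$ and $N=2F^2/\delta$. Finally, $K=O(\kappa_{\mathsf G})$ and

$$K^K\le(2K_1)^{2K_1}(2K_2)^{2K_2}\le(C\beta)^{C\beta}/\varepsilon.$$

This proves part (i).

**Step 4: playing the game.** At each visited state, form $\widehat Q$ with the sample size of Lemma 3 for $\omega=\varepsilon/(16H^2)$. Let $(\widehat\mu_t,\widehat\nu_t)$ be its saddle point.

First consider the corrected execution, conditional on all tapes. By (2), against any opponent the summand in (8) is at least

$$e_W(s_t)+\mathsf{KL}(\nu_t\|\widehat\nu_t)-2\|\widehat Q-PW(s_t,\cdot,\cdot)\|_\infty.$$

If the opponent used $\widehat\nu_t$, the states would follow the Markov chain of Algorithm 2. Since $|e_W|\le\rho$, Lemma 3 bounds the expectation of $\sum_t|e_W(s_t)|$ under that chain, from any state, by $\rho+4H^2\omega\rho\le2\rho$. Apply (1) to trajectories that also record the samples forming $\widehat Q$, and then apply Lemma 2(b). This gives

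$$\beta J\ge W(s_1)-4\rho-2H\omega\ge W^\star(s_1)-7\varepsilon/8.\tag{9}$$

The bound holds even for an opponent who sees the tapes and those samples.

A play makes $\mathrm{poly}(\beta AH/\varepsilon)$ evaluations at level $K$. By Step 3, we can make the probability of any failure during the play at most $\varepsilon/(88H)$ within the stated budget. Couple the actual play with a corrected play in which the opponent switches to $\nu^\circ$ at the first failure. The plays agree until that time.

From then on, the corrected play collects at most $1$. The actual play collects at least $-10H$, because clipping ensures $\mathsf{KL}(\widehat\mu_t\|\mu^\circ(s_t))\le10\beta$. Failures therefore cost at most $11H\cdot\varepsilon/(88H)=\varepsilon/8$. Together with (9) and $\beta\ge1$, this proves part (ii). ∎

## 6 Discussion

KL regularization makes planning polynomial in the horizon without any assumption on the state space. The degree of the polynomial grows with $\beta$ and, doubly logarithmically, with $1/\varepsilon$.

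Several questions remain. The constants in the upper and lower exponents are far apart, and the algorithm is not practical as stated. Our lower bound concerns value estimation, and we have not proved its counterpart for playing. It would also be interesting to treat general-sum games, where the saddle-point argument behind (5) is unavailable.

## Appendix A: Proofs of auxiliary lemmas

**Proof of Lemma 1.** Put $g_1=g\nu$ and $g_2=g^\top\mu$. After centering, these are projections of $g$ onto orthogonal subspaces of $L^2(\mu\times\nu)$. Hence

$$\mathsf{Var}_\mu(g_1)+\mathsf{Var}_\nu(g_2)\le\mathsf{Var}_{\mu\times\nu}(g).$$

Freeze the second player at $\nu$. By (2), and by (3) with $\eta=1$,

$$\mathsf{val}_s(Q+g)-\mathsf{val}_s(Q)\le\max_p\{\langle p,g_1\rangle-\mathsf{KL}(p\|\mu)\}\le\mu^\top g\nu+\mathsf{Var}_\mu(g_1).$$

Freezing the first player gives the reverse bound, which proves (4).

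Let $I=\mathsf{KL}(\mu'\|\mu)+\mathsf{KL}(\nu'\|\nu)$. By (2), $I=L_Q(\mu,\nu')-L_Q(\mu',\nu)$. The saddle-point property gives $L_{Q+g}(\mu',\nu)\ge L_{Q+g}(\mu,\nu')$. Combining these facts and using (3) with $\eta=2$,

$$I\le\langle\mu'-\mu,g_1\rangle-\langle\nu'-\nu,g_2\rangle\le I/2+2\,\mathsf{Var}_{\mu\times\nu}(g).$$

This proves (5). ∎

**Proof of Lemma 2.** For (a), we have $RD=D-c$ and $|D|\le d$, so

$$\mathsf{Var}_R(D)=R(D^2)-(D-c)^2\le R(D^2)-D^2+2d|c|.$$

Summing along the trajectory and telescoping gives at most $\mathbb E_s[f(s_{H+1})^2+2d\sum_t|c(s_t)|]\le2d^2$.

For (b), use

$$\Big(\sum_tc(s_t)\Big)^j\le j!\sum_{t_1\le\dots\le t_j}c(s_{t_1})\cdots c(s_{t_j}).$$

Taking conditional expectations from the last index backwards bounds the $j$-th moment by $j!\,u^j$. Summing the exponential series proves the claim. ∎

**Proof of Lemma 3.** Let $z=\|\widehat Q-PW(s_t,\cdot,\cdot)\|_\infty$. There are at most $A^2$ entries, each unbiased and with variance at most $(5\beta)^2/n$. Thus $\mathbb E[z\mid s_t]\le\omega$. The bound on residuals follows because $\mathsf{val}$ is $1$-Lipschitz.

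If $z\le1/4$, then (5) and Pinsker's inequality bound the total variation distance between the two joint action distributions by $\sqrt2z$. The distance is therefore at most $4z$ in all cases. Coupling the trajectories one step at a time completes the proof. ∎

## Appendix B: Proof of Theorem 2

For MDPs we replace the expectation in the Newton step by a log-mean-exponential. All value functions in this appendix equal $\beta r$ at terminal states. Define

$$\mathcal UW(s)=W(s)+\log\mathbb E_s^W\exp\sum_te_W(s_t).$$

Since $\mu_W(a|s)=\mu^\circ(a|s)e^{PW(s,a)-\mathcal TW(s)}$, a change of measure gives

$$\mathcal UW(s)=\log\mathbb E_s^{\mu^\circ}\exp\Big(\beta r(s_{H+1})-\sum_t\big[W(s_{t+1})-PW(s_t,a_t)\big]\Big).\tag{10}$$

In particular, $\mathcal U$ is $2H$-Lipschitz. Call $W$ a *supersolution* if $W\ge\mathcal TW$. By backward induction, every supersolution satisfies $W\ge W^\star$.

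**Lemma 4.** *For every $W$, the function $\mathcal UW$ is a supersolution. If $W$ is a supersolution and $\|W-W^\star\|_\infty\le\Delta$, then*

$$\|\mathcal UW-W^\star\|_\infty\le\psi(\Delta):=\Delta-\log(1+\Delta).$$

*Proof.* By (10), $Z=\mathcal UW$ obeys

$$e^{Z(s)}=\mathbb E_{a\sim\mu^\circ(s)}\Big[e^{PW(s,a)}\,\mathbb E_{s'\sim P(\cdot|s,a)}e^{Z(s')-W(s')}\Big].\tag{11}$$

Jensen's inequality for the inner expectation gives $Z\ge\mathcal TZ$.

Let $G=W-W^\star\in[0,\Delta]$. We show by backward induction that

$$e^{Z-W}\le1-\frac{G}{1+\Delta}.$$

Both sides equal $1$ at terminal states. The function $f(u)=u\big(1-\frac{\log u}{1+\Delta}\big)$ is concave and nondecreasing on $[1,e^\Delta]$. Write $\mu^\star=\mu_{W^\star}(s)$. The induction hypothesis and (11) give

$$e^{Z(s)-W^\star(s)}\le\mathbb E_{a\sim\mu^\star}f\big(e^{PG(s,a)}\big)\le f\big(e^{\mathcal TW(s)-W^\star(s)}\big)\le f\big(e^{G(s)}\big).$$

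Dividing by $e^{G(s)}$ closes the induction. The right side is also at most $f(e^\Delta)=e^{\psi(\Delta)}$. ∎

**The number of iterations.** The map $\psi$ is increasing and $1$-Lipschitz on $[0,\infty)$. Starting from $\beta$, its iterates reach $\sqrt\beta$ within $\lceil\beta/\log(1+\sqrt\beta)\rceil$ steps, and reach $1$ within $\lceil\sqrt\beta/\log2\rceil$ more. Since $\psi(x)\le x^2/2$, some $K=O(\kappa_{\mathsf M})$ satisfies $\psi^{\circ K}(\beta)\le\varepsilon/2$.

Set $\zeta=\varepsilon/(8KH)$, and let $W^0=Z^0$ equal $\beta$ at nonterminal states. This is a supersolution within $\beta$ of $W^\star$. Suppose $Z^k=\mathcal UW^{k-1}$ and $\|W^k-Z^k\|_\infty\le\zeta$. Every $Z^k$ is a supersolution, and $Z^k\le\mathcal UZ^{k-1}+2H\zeta$. Lemma 4 therefore gives

$$\|Z^k-W^\star\|_\infty\le\psi^{\circ k}(\beta)+2kH\zeta.$$

It follows that $\|W^K-W^\star\|_\infty\le\varepsilon$. Along the way, $\|W^k\|_\infty\le5\beta$ and $e_{W^k}\le2\zeta$.

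**Sampling.** Run Algorithm 1 with these initial and terminal values, and with step 3 replaced by

$$\widehat D=\log\Big(M^{-1}\sum_i\min\{e^{E_i},2\}\Big).$$

In the corrected execution, the exact weight $\exp\sum_te_{W^{k-1}}(s_t)$ is at most $e^{2H\zeta}\le2$. Its mean is $e^{Z^k(s)-W^{k-1}(s)}\ge e^{-5\beta}$.

Use Lemma 3 with $\omega=\zeta e^{-5\beta}/(40H)$. The map $y\mapsto\min\{e^y,2\}$ is $2$-Lipschitz with values in $[0,2]$, so the bias of the average is at most $10H\omega=\zeta e^{-5\beta}/4$. For $M=\lceil32e^{10\beta}\ell/\zeta^2\rceil$, Hoeffding's inequality bounds the sampling error by the same amount, except with probability $2e^{-\ell}$. The relative error is then at most $\zeta/2$, and the error in the logarithm is at most $\zeta$.

Each level multiplies the cost by at most $(e^\beta AH/\varepsilon)^C\ell$. The argument of Step 3 in Section 5 now proves the theorem. ∎

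## Appendix C: Minimax lower bound

We prove Theorem 3 using a chain of phases. In each phase, a hidden sign decides whose moves matter. That party can influence the sign of the next phase, but each individual move has very little effect.

### C.1 Construction

We will choose an integer $1\le k\le2\kappa_{\mathsf G}$. Let $n=\lfloor H/k\rfloor-1$ and $\gamma=n^{-1/4}$. For large $c_3$, we have $n\ge\sqrt H\ge(c_3\beta)^8$. The states form a known tree with $k$ phases of $n+1$ steps each, preceded by idle steps if necessary. Reference policies are uniform.

- The root of each phase has a hidden sign $o\in\{\pm1\}$. The sign of the first root is uniform.
- Each of the first $n$ steps appends a pair $(a,b)\in\{\pm1\}^2$ to the history. The first player chooses $a$. In the game, the second player chooses $b$. In the MDP, $b$ is drawn uniformly by chance.
- Each node $v$ at these steps has an independent uniform hidden sign $\sigma_v$. A path $v_1,\dots,v_n$ with moves $(a_t,b_t)$ ends at an *exit node*. Its score is $x=\gamma\sum_t\sigma_{v_t}a_t$ if $o=+1$, and $x=\gamma\sum_t\sigma_{v_t}b_t$ if $o=-1$.
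- An exit node moves to one of $B$ children uniformly, regardless of the actions. These children are the roots of the next phase. Given everything above them, their signs are independent and equal $+1$ with probability $\Lambda=(1+e^{-(x-\tau)})^{-1}$.

After the last phase, a child with sign $o$ is terminal and has payoff $(1+o)/2$. All signs are drawn once and are part of the instance. Only the terminal payoffs are unknown to the algorithm.

Take $\tau=zn^{1/4}$, where a standard Gaussian exceeds $z$ with probability $p\in\{1/2,\,1/(2\beta)\}$. Under uniform moves, $x/\gamma$ is a sum of $n$ independent uniform signs, whatever the $\sigma_v$ are. By the Berry–Esseen theorem, both probabilities $\mathbb P(x-\tau>\pm\log(4\beta))$ differ from $p$ by at most $n^{-1/4}\log(4\beta)+n^{-1/2}\le p/2$. Consequently,

$$\mathbb P\Big(\Lambda\ge1-\frac1{4\beta}\Big)\ge\frac p2,\qquad\mathbb E\Lambda\le\frac{3p}2+\frac1{4\beta}.\tag{12}$$

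When $p=1/2$, the law of $\Lambda$ is symmetric about $1/2$.

### C.2 The value determines the first sign

First suppose that the fraction of positive children at every exit node is exactly $\Lambda$. Let $w_j^\pm$ be the rescaled value at a root of sign $\pm1$ with $j$ phases remaining, and put $\Delta_j=w_j^+-w_j^-$. Thus $\Delta_0=\beta$.

By backward induction, the value within a phase depends only on its sign, the step and the partial score. At each step only one of $a,b$ affects this value. Therefore

$$w_j^+=w_{j-1}^-+\log\mathbb Ee^{\Delta_{j-1}\Lambda},\qquad
w_j^-=w_{j-1}^-+\begin{cases}-\log\mathbb Ee^{-\Delta_{j-1}\Lambda}&\text{(game)},\\ \Delta_{j-1}\mathbb E\Lambda&\text{(MDP)}.\end{cases}$$

In both cases $0\le\Delta_j\le\Delta_{j-1}\le\beta$. We use (12) in three ways.

1. **Game, $p=1/2$.** Here $\Delta_j\ge\Delta_{j-1}-\frac12-2\log4\ge\Delta_{j-1}-4$. With $k=\lfloor\beta/8\rfloor$, we get $\Delta_k\ge\beta/2$.

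2. **MDP, $p=1/(2\beta)$.** Here $\Delta_j\ge\Delta_{j-1}-\frac54-\log(4\beta)\ge\Delta_{j-1}-2\log(4\beta)$. With $k=\lfloor\beta/(4\log(4\beta))\rfloor$, we get $\Delta_k\ge\beta/2$.

3. **MDP, $p=1/2$.** We have $|\Lambda-\frac12|\ge\frac14$ with probability at least $\frac12$. Hence
$$\Delta_j=\log\mathbb E\cosh\big(\Delta_{j-1}(\Lambda-\tfrac12)\big)\ge\log\Big(1+\frac{\Delta_{j-1}^2}{64}\Big)\ge\frac{\min\{\Delta_{j-1},1\}^2}{65},$$
so $\Delta_k\ge65^{1-2^k}$. Take the largest $k\ge1$ with $65^{-2^k}\ge\beta\varepsilon$, if one exists.

Each choice gives $\Delta_k\ge4\beta\varepsilon$. The third also applies to games, since an MDP is a game.

If $\varepsilon\ge\beta^{-2}$, then $\log\log(1/\varepsilon)=O(\beta/\log(2\beta))$. Otherwise $\beta\varepsilon\le\sqrt\varepsilon$, and the third choice allows $\log\log(1/\varepsilon)-O(1)$ phases. When $\kappa\ge c_3$, the best applicable choice therefore has $k\ge1$ and $k=\Omega(\kappa)$.

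We now return to finite $B$. There are at most $k(4^nB)^k$ exit nodes. By Hoeffding's inequality and a union bound, for sufficiently large $B$ all fractions are within $\varepsilon/(2k)$ of their means with probability at least $0.99$. On this event, the Lipschitz property shows that $W^\star(s_1)$ is within $\beta\varepsilon/2$ of the appropriate $w_k^\pm$. An estimator as in Theorem 3 thus identifies the first sign with probability at least $0.65$.

### C.3 The first sign is hard to identify

Fix one phase, and let $\mathbb P_\pm$ be the joint law of its children's signs given that its own sign is $\pm1$.

**Lemma 5.** *For any $m$ children and any sign pattern $y\in\{\pm1\}^m$, we have $|\log\mathbb P_+(y)-\log\mathbb P_-(y)|\le2\gamma m^2$.*

*Proof.* The union of the $m$ paths has at most $m-1$ branching nodes. Every other move node $v$ in this union is left through a unique pair $(a,b)$. At those nodes set $\sigma'_v=\sigma_vab$, and elsewhere set $\sigma'_v=\sigma_v$.

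The map $\sigma\mapsto\sigma'$ preserves the uniform law, and $\sigma'_vb=\sigma_va$ at the modified nodes. Each of the $m$ scores under $(+1,\sigma)$ is therefore within $2\gamma m$ of the corresponding score under $(-1,\sigma')$. Both $\log\Lambda$ and $\log(1-\Lambda)$ are $1$-Lipschitz in the score. The two conditional likelihoods of $y$ thus differ by a factor of at most $e^{2\gamma m^2}$. Averaging over $\sigma$ proves the claim. ∎

Give the first root depth $0$, and give the children produced by phase $j$ depth $j$. Consider an algorithm that adaptively queries distinct signs at depth $j$. We simulate it exactly by querying signs at depth $j-1$.

Conditional on all signs up to depth $j-1$, the children of different phase roots are independent, with laws $\mathbb P_\pm$. Suppose the algorithm queries its $m$-th child below a root of sign $o$. Let $\pi_\pm$ be the probability of the answer $+1$ under $\mathbb P_\pm$, given the earlier answers below that root. Lemma 5 gives $|\log(\pi_+/\pi_-)|\le4\gamma m^2$, and so

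$$|\pi_+-\pi_-|\le4\gamma m^2.$$

Draw $U$ uniformly from $[0,1]$, and answer $+1$ exactly when $U\le\pi_o$. The simulation needs to query $o$ only if $U$ lies between $\pi_+$ and $\pi_-$ and $o$ has not been queried before.

Let $m_0=\gamma^{-1/3}$. A query with $m\le m_0$ triggers a query at depth $j-1$ with conditional probability at most $4\gamma^{1/3}$. The number of roots receiving more than $m_0$ queries is at most $\gamma^{1/3}$ times the total number of queries, and each such root is queried at most once. The simulation therefore multiplies the expected number of queries by at most $5\gamma^{1/3}=5n^{-1/12}$.

Start with an algorithm making at most $N$ payoff queries, and apply this reduction $k$ times. The resulting algorithm identifies the first sign with the same probability, but reads that sign with probability at most $N(5n^{-1/12})^k$. Until it does so, its behavior is independent of the sign. Hence

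$$0.65\le\tfrac12+N(5n^{-1/12})^k.$$

Since $n\ge\sqrt H$ and $c_3$ is large,

$$N\ge0.15\,(n^{1/12}/5)^k\ge H^{k/48}\ge H^{c_2\kappa}.\qquad∎$$

## References

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.

Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint.

Berman, I., Haitner, I., and Tentes, A. (2018). Coin flipping of any constant bias implies one-way functions. *Journal of the ACM*.

Brown, D. B., Smith, J. E., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*.

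Chen, N., Ma, X., Liu, Y., and Yu, W. (2024). Information relaxation and a duality-driven algorithm for stochastic dynamic programs. *Operations Research*.

Goldberg, D. A. and Chen, Y. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv preprint.

Grill, J.-B., Darwiche Domingues, O., Ménard, P., Munos, R., and Valko, M. (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.

Jacob, A. P., et al. (2022). Modeling strong and human-like gameplay with KL-regularized search. *ICML*.

Kearns, M., Mansour, Y., and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.

Kearns, M., Mansour, Y., and Singh, S. (2000). Fast planning in stochastic games. *UAI*.

Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*.

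Li, G., Chi, Y., Wei, Y., and Chen, Y. (2022). Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*; arXiv:2208.10458.

Pollatschek, M. A. and Avi-Itzhak, B. (1969). Algorithms for stochastic games with geometrical interpretation. *Management Science*.

Rogers, L. C. G. (2007). Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization*.

Shani, L., et al. (2024). Multi-turn reinforcement learning from preference human feedback. *NeurIPS*.

Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.

Tevzadze, R. (2008). Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications*.

Todorov, E. (2006). Linearly-solvable Markov decision problems. *NIPS*.
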